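\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amsfonts, amssymb}
\usepackage{cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{Lemma}{\it Lemma}
\newtheorem{Theorem}{\it Theorem}
\newtheorem{example}{\it Example}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE \bf Distributed Kalman-filtering: Dual ascent without covariance consensus at near-optimal communication cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Kalman-filtering over a network whose sensor models may change at every sample and are known only to their owners. Ryu and Back proved that dual ascent recovers the centralized estimate when every node holds the exact centralized prior. Their step size depends on the model, and the prior is maintained by a second consensus iteration on $n\times n$ matrices. We give a filter that needs neither the exact prior nor the matrix consensus, and whose step size and convergence rate do not depend on the model. For any linear system and any connected network, the true error covariance of each node stays within a factor $1+\delta^2$ of the centralized one, and each node knows the latter within a factor $1+\delta$. Up to logarithmic factors, the average traffic per node and sample is $1+\mathcal I/\delta$ vectors, where $\mathcal I$ is the information that one sample carries about the state. If the sensor models are public, about $\mathcal I/\delta$ bits give the factor $1+\delta$. We also prove lower bounds, valid for arbitrary algorithms, which match both costs up to logarithmic factors.
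\end{abstract}

\section{Introduction}
The Kalman-filter carries two objects from one sample to the next: an estimate of the state and the covariance of its error. The covariance decides how much weight a new measurement receives, so the estimate cannot be corrected without it. For a state of dimension $n$, the estimate has $n$ entries and the covariance has $n(n+1)/2$.

In a sensor network, centralized Kalman-filtering (CKF) computes both objects at a fusion center, whereas distributed Kalman-filtering (DKF) computes them at every node from messages between neighbors. If the sensors move, switch or change their gains, the covariance depends on private data at each sample. For a large state, keeping it up to date then accounts for most of the traffic.

We review the closest results. Ryu and Back \cite{RB19} wrote the correction step as a consensus optimization problem. Their main result \cite[Lemma 2]{RB19} states that dual ascent converges to the CKF estimate, provided that all nodes hold the exact CKF prior and the step size is below a bound involving all local Hessians. They update the covariance by a second dual ascent on matrices, and they list the effect of earlier residuals and the reduction of traffic as open issues. Stability of filters of this kind is studied in \cite{RB23} and, with ADMM, in \cite{IKS25}. For consensus on measurements \cite{Bat15}, the gap to CKF is shown in \cite{Qian22} to decay exponentially in the number of iterations. All these filters exchange matrices. The filters in \cite{Yan23, Rego26} exchange only vectors, but rely on a fixed model and gains computed offline. The method in \cite{DeCarli26} exploits the structure of cooperative localization and tracks a Kalman-like observer. For a single consensus problem, the optimal black-box dual method \cite{Scaman17} needs a number of iterations proportional to the square root of the condition number of the local costs.

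We know of no DKF that guarantees near-centralized accuracy for general private, time-varying sensors without exchanging either the matrices or all measurement equations. This paper provides one, and shows that the required traffic is governed by the information gained per sample. Theorem~\ref{thm:main} improves \cite[Lemma 2]{RB19} in three respects.
\begin{itemize}
\item The step size and the rate are independent of the system and the sensors.
\item No exact prior is assumed. The error bound holds uniformly in time after finitely many iterations, without any stability or observability condition.
\item The matrix consensus is replaced by a number of vectors which is optimal up to logarithmic factors on every graph.
\end{itemize}
Under the hypotheses of \cite{RB19} (exact prior, real-valued messages), our iteration still converges exactly to the CKF estimate. In general its limit has a prescribed relative error. Theorem~\ref{thm:lower}(c) shows that this error cannot be removed without traffic of order $n^2$.

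Several ingredients come from earlier work. We use the orthogonal form of the Kalman-filter \cite{PS77}. Local information is predicted with a gain common to all nodes, an idea found in \cite{GK12}, where all sensor models are known, and in \cite{RNH12}, where they are hypothesized. Reporting a singular direction once it exceeds a threshold is due to \cite{GPL14}, and \cite{CMP16} uses log-determinants to count the rows needed for an online approximation. These two papers treat a growing matrix without dynamics. Our main task is to control what process noise does to information whose transmission has been postponed.

Section~\ref{sec:problem} derives a consensus problem from CKF and bounds the error of its solution. Section~\ref{sec:solution} solves it by dual ascent and counts the traffic. Section~\ref{sec:lower} contains an example and the lower bounds.
\medskip

\noindent{\bf Notation}: $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_M^2=x^\top Mx$, and $\preceq$ is the semidefinite order. The base of $\log$ is 2. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. A {\it row} is a linear equation $a^\top\xi=b$, and a stack of rows $(A,b)$ represents the cost $\frac12\|A\xi-b\|^2$.
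\medskip

\noindent{\bf Graph theory}: The network $\mathcal G$ is undirected and connected, with $N\ge2$ nodes, diameter $D$, weights $a_{ij}$ and Laplacian $L$. The eigenvalues of $L$ are $0<\sigma_2\le\dots\le\sigma_N$. Fix a breadth-first spanning tree. The vertices of any tree can be listed so that consecutive ones are at distance at most three \cite{Sek60}. Split this list into two halves whose sizes differ by at most one, and repeat until only singletons remain. The resulting sets are called {\it blocks}, and the whole list is the {\it top block}. They form $m=1+\lceil\log N\rceil$ levels, and blocks in one level are disjoint. The parent of a block $B$ has at most $3|B|$ members. Hence a message from $B$ reaches all of them with at most $9|B|$ link transmissions and within $2D$ hops.

\section{Distributed Kalman-filtering and Its Connection to Postponed Least Squares}\label{sec:problem}
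Consider the system
\begin{subequations}\label{eq:sys}
\begin{align}
x_k&=F_kx_{k-1}+w_k,\\
y_{i,k}&=H_{i,k}x_k+v_{i,k},\quad i=1,\dots,N,
\end{align}
\end{subequations}
where $x_k\in\mathbb R^n$. The vectors $x_0\sim\mathsf N(\hat x_0,P_0)$, $w_k\sim\mathsf N(0,Q_k)$ and $v_{i,k}\sim\mathsf N(0,R_{i,k})$ are independent, with positive definite covariances. All nodes know $\hat x_0,P_0,F_k,Q_k$. The sensor models $(H_{i,k},R_{i,k})$ form an arbitrary deterministic sequence, and node $i$ learns only its own, at time $k$. Each node whitens its measurement, so we take $R_{i,k}=I$. Local arithmetic is exact.

\subsection{Centralized Kalman-filtering from the least squares perspective}
Up to time $k$, the {\it original rows} in the unknowns $\xi_0,\dots,\xi_k$ are
\begin{gather*}
P_0^{-1/2}\xi_0=P_0^{-1/2}\hat x_0,\quad Q_t^{-1/2}(\xi_t-F_t\xi_{t-1})=0,\\
H_{i,t}\xi_t=y_{i,t}\qquad(1\le t\le k,\ 1\le i\le N).
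\end{gather*}
Minimizing their cost over $\xi_0,\dots,\xi_{k-1}$ leaves $\frac12\|\xi_k-\hat x_k\|^2_{P_k^{-1}}$ plus a constant, where $\hat x_k$ and $P_k$ are the CKF estimate and covariance \cite{PS77}. With $J_k=\sum_iH_{i,k}^\top H_{i,k}$, they satisfy
\[
P_k^-=F_kP_{k-1}F_k^\top+Q_k,\qquad P_k^{-1}=(P_k^-)^{-1}+J_k .
\]
We say that an estimate $x'$ has {\it excess at most} $\varepsilon$ at time $k$ if
\[
\mathbb E\{(x'-\hat x_k)(x'-\hat x_k)^\top\}\preceq\varepsilon P_k .
\]
By the orthogonality principle, this is equivalent to $\mathbb E\{(x'-x_k)(x'-x_k)^\top\}\preceq(1+\varepsilon)P_k$.

Let $s_{1,k},\dots,s_{n,k}$ be the eigenvalues of $P_k^-J_k$. Given the past measurements, the mutual information between $x_k$ and the new ones is $\mathcal I_k=\frac12\sum_j\ln(1+s_{j,k})$. For $\delta\in(0,1]$, define
\begin{equation}\label{eq:d}
d_k(\delta)=\sum_{j=1}^n\min\Big\{1,\frac{s_{j,k}}\delta\Big\}
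\le\min\Big\{\operatorname{rank}J_k,\frac{3\mathcal I_k}\delta\Big\}.
\end{equation}
The inequality follows from $\min\{1,s/\delta\}\le\ln(1+s)/\ln(1+\delta)$.

\subsection{Derivation of the distributed problem}
Choose $\delta\in(0,1]$ and an integer $\tau\ge1$, and set
\begin{gather*}
m'=1+\lceil\log\tau\rceil,\qquad \theta=\frac{\delta}{(4mm')^2},\\
\theta_B=\frac{\theta|B|}N,\qquad \gamma_k=\frac{\theta}{4Nn^2k^2}.
\end{gather*}
Note that $\theta\le\delta/64$ and $m\theta\le\delta/32$.

Every node stores $n$ {\it common rows} $(Z_k,z_k)$, starting from $(P_0^{-1/2},P_0^{-1/2}\hat x_0)$. We write $\bar x_k=Z_k^{-1}z_k$ and $\bar P_k=(Z_k^\top Z_k)^{-1}$. The members of each block $B$ also store a {\it buffer} $(A_B,b_B)$, initially empty. Each sample consists of the following three operations, in which all nodes compute factorizations by the same rule.

{\it Prediction.} Find an orthogonal matrix $O_k$ such that
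\begin{equation}\label{eq:pred}
O_k\begin{bmatrix}Z_{k-1}&0&z_{k-1}\\-Q_k^{-\frac12}F_k&Q_k^{-\frac12}&0\end{bmatrix}
=\begin{bmatrix}X_k&Y_k&c_k\\0&Z_k^-&z_k^-\end{bmatrix}.
\end{equation}
Here $X_k$ and $Z_k^-$ are invertible. The rows $X_k\xi_{k-1}+Y_k\xi_k=c_k$ are called {\it smoothing rows}. They are used once, to eliminate $\xi_{k-1}$ from each buffer. With $G_k=-X_k^{-1}Y_k$, the update is
\begin{equation}\label{eq:buf}
(A_B,b_B)\leftarrow(A_BG_k,\ b_B-A_BX_k^{-1}c_k).
\end{equation}
Define $\bar x_k^-$ and $\bar P_k^-$ from $(Z_k^-,z_k^-)$ as above. The two coefficient matrices in \eqref{eq:pred} have the same Gram matrix. Comparing the diagonal blocks of its inverse gives
\begin{equation}\label{eq:split}
\begin{split}
\bar P_{k-1}&=X_k^{-1}X_k^{-\top}+G_k\bar P_k^-G_k^\top,\\
\bar P_k^-&=F_k\bar P_{k-1}F_k^\top+Q_k .
\end{split}
\end{equation}

{\it Sharing.} A row $a^\top\xi=b$ can be written in the {\it normalized} form $h^\top(Z_k^-\xi-z_k^-)=r$, where $h=(Z_k^-)^{-\top}a$ and $r=b-a^\top\bar x_k^-$. Blocks are processed from the singletons upward.
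\begin{enumerate}
\item Block $B$ appends its incoming rows to its buffer. These are the new measurement rows if $B$ is a singleton, and the rows released by its two children otherwise.
\item It rotates the rows by the left singular vectors of $A_B(Z_k^-)^{-1}$, so that their vectors $h$ become mutually orthogonal. Rows with $h=0$ are discarded.
\item It removes and {\it releases} the rows with $\|h\|^2>\theta_B$. If $\tau$ divides $k$, it releases all rows.
\item Unless $B$ is the top block, the entries of each released $(h,r)$ are rounded to the nearest multiples of $\gamma_k$, and the rounded row is delivered to all members of the parent.
\end{enumerate}
Fewer than $2Nn$ rows are rounded at time $k$, each with an error of norm at most $\gamma_k\sqrt n$. Thus the norms of all rounding errors, over all times, add up to at most $\theta$.

{\it Merging.} All nodes know the rows released by the top block. They stack them under $(Z_k^-,z_k^-)$ and rotate the stack into $n$ rows $(Z_k,z_k)$ and some rows with zero coefficients, which are discarded. Consequently,
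\begin{equation}\label{eq:small}
\bar P_k\preceq\bar P_k^-,\qquad A_B^\top A_B\preceq\theta_B(\bar P_k^-)^{-1}\preceq\theta_B\bar P_k^{-1}.
\end{equation}

Node $i$ can now form the cost
\[
f_i(\xi)=\frac{\|Z_k\xi-z_k\|^2}{2N}+\sum_{B\ni i}\frac{\|A_B\xi-b_B\|^2}{2|B|},
\]
and our DKF problem is
\begin{equation}\label{eq:DKF}
\text{minimize }\sum_{i=1}^Nf_i(\xi_i)\quad\text{subject to }\xi_1=\dots=\xi_N .
\end{equation}
We denote the common value of its minimizer by $\tilde x_k$. By \eqref{eq:small}, the Hessians $\Phi_i$ of the costs $f_i$ are nearly equal:
\begin{equation}\label{eq:hess}
\bar P_k^{-1}\preceq N\Phi_i\preceq(1+m\theta)\bar P_k^{-1}.
\end{equation}

\subsection{Accuracy of the distributed problem}
The elimination \eqref{eq:buf} is not orthogonal, so it changes the least squares problem at every sample. We show that these changes do not accumulate.

Fix $k$, and let $M$ be the number of original rows. For the analysis we keep all $M$ rows at all moments, including smoothing rows, discarded rows and rows not yet used. Give each row a {\it tag} in $\mathbb R^M$. The original rows receive the standard basis vectors. An orthogonal operation on rows acts in the same way on their tags, while \eqref{eq:buf} and rounding leave tags unchanged. The tags therefore always form an orthonormal basis. Tags and coefficients do not depend on the measured values.

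Let $A_{B,t}$ be the coefficient matrix of buffer $B$ after sharing at time $t$, and let the columns of $E_{B,t}$ be the corresponding tags. Define
\[
C=[C_1,\dots,C_k],\qquad C_t=\sum_BE_{B,t-1}A_{B,t-1}X_t^{-1}.
\]

\begin{Lemma}\label{lem:C}
For every $k$, it holds that $\|C\|\le mm'\sqrt\theta=\sqrt\delta/4$. \hfill$\diamond$
\end{Lemma}
\begin{proof}
Buffer rows move only upward, and each block rotates the tags it holds. By induction from the singletons, the tags of all rows that ever enter $B$ are orthonormal and are supported on the coordinates of the measurements made in $B$. The same holds for the rows that leave $B$.

Fix $B$ and $u\in\mathbb R^M$, and let $u_B$ be the restriction of $u$ to those coordinates. Let $u_t$ list the inner products of $u$ with the tags entering $B$ at time $t$, so that $\sum_t\|u_t\|^2\le\|u_B\|^2$. Put
\[
p_t=A_{B,t}^\top E_{B,t}^\top u,\quad g_t=(Z_t^-)^{-\top}p_t,\quad o_t=X_{t+1}^{-\top}p_t .
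\]
The contribution of $B$ to $C^\top u$ is $(o_0,\dots,o_{k-1})$, with $o_0=0$. Removing singular components from a matrix amounts to multiplying it on the right by an orthogonal projector. Hence, if $A_t^{\rm in}$ holds the incoming coefficients,
\[
g_t=\Pi_t(Z_t^-)^{-\top}\big(G_t^\top p_{t-1}+(A_t^{\rm in})^\top u_t\big)
\]
for an orthogonal projector $\Pi_t$, which is zero when $\tau$ divides $t$. The map $(u_t)\mapsto(o_t)$ is thus given by a block lower triangular matrix $K$, which splits into independent windows of at most $\tau$ times.

Take any input sequence which vanishes after time $s$. By \eqref{eq:small} and the orthonormality of the tags, $\|g_s\|^2\le\theta_B\sum_t\|u_t\|^2$. For $t\ge s$, \eqref{eq:split} and \eqref{eq:small} give
\[
\|o_t\|^2+\|g_{t+1}\|^2\le p_t^\top\bar P_tp_t\le\|g_t\|^2 .
\]
Summing over $t\ge s$, we find that every submatrix of $K$ with input times $\le s$ and output times $\ge s$ has norm at most $\sqrt{\theta_B}$.

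We now use the classical dyadic decomposition of a triangle (cf.\ \cite{KP70}). Halve each window, take out the rectangle from the first half to the second, and repeat within the halves until only the diagonal remains. This writes $K$ as a sum of at most $m'$ matrices. Each consists of submatrices of the above kind which share no rows or columns. Therefore $\|K\|\le m'\sqrt{\theta_B}$.

On each level, the Cauchy--Schwarz inequality gives $\sum_B\sqrt{\theta_B}\|u_B\|\le\sqrt\theta\|u\|$. Summing over the $m$ levels, we obtain $\|C^\top u\|\le mm'\sqrt\theta\|u\|$.
\end{proof}

This perturbation has size $\sqrt\delta$. However, it comes from the smoothing rows, which do not constrain the present state. As a result, its effect on $\tilde x_k$ is of second order.

\begin{Lemma}\label{lem:acc}
For every $k$, the excess of $\tilde x_k$ is at most $(2\delta/5)^2$, the excess of $\bar x_k$ is at most $\delta$, and
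\begin{equation}\label{eq:cov}
(1+\delta)^{-1}P_k\preceq\bar P_k\preceq(1+\delta)P_k .
\end{equation}
\hfill$\diamond$
\end{Lemma}
\begin{proof}
The {\it noise} of a row is its right-hand side minus its left-hand side at the true trajectory. The original rows have a noise vector $\omega\sim\mathsf N(0,I_M)$. At any moment, let $\eta\in\mathbb R^M$ be the sum over all rows of noise times tag. Initially $\eta=\omega$, and orthogonal operations do not change $\eta$.

The step \eqref{eq:buf} at time $t$ subtracts $C_t\nu_t$ from $\eta$, where $\nu_t$ is the noise of the $t$th smoothing rows. These rows are never modified afterwards. Rounding $h$ to $h+\Delta$ is the row operation which adds $\Delta^\top$ times the common rows. It changes $\eta$ by a vector of norm at most $\|\Delta\|\|\eta\|$.

Suppose first that the values $r$ are not rounded. Then all operations are invertible row operations, and $\eta$ is linear in $\omega$. By Lemma~\ref{lem:C}, the largest norm $\eta_{\max}$ attained by $\eta$ satisfies $\eta_{\max}\le\|\omega\|+(\frac14+\theta)\eta_{\max}$, so that
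\begin{equation}\label{eq:eta}
\eta_{\max}\le2\|\omega\| .
\end{equation}
Let the columns of $V_1$ be the tags of the smoothing rows, and those of $V_2$ the final tags of all other rows. The final $\eta$ satisfies
\[
(I+CV_1^\top)\eta=(I+\mathcal E)\omega,\qquad\|\mathcal E\|\le2\theta,
\]
where $\mathcal E\omega$ collects the effects of rounding. Moreover,
\[
V_2^\top(I+CV_1^\top)^{-1}=V_2^\top-V_2^\top C(I+V_1^\top C)^{-1}V_1^\top .
\]
Since $V_1^\top V_2=0$, the product of this matrix with its transpose has no cross terms. That product lies between $I$ and $(1+\delta/9)I$, because $\|C\|/(1-\|C\|)\le\sqrt\delta/3$. Hence the covariance $\Lambda$ of $V_2^\top\eta$ lies between $(1-2\theta)^2I$ and $(1+2\theta)^2(1+\delta/9)I$, which gives
\begin{equation}\label{eq:Lam}
\|\Lambda-I\|\le\delta/4 .
\end{equation}

Stack the final rows other than the smoothing rows as $\mathbf A\xi_k=\mathbf b$. The original cost is the quadratic form in the final residuals whose matrix is the inverse of their noise covariance. Since each $X_t$ is invertible, the residuals of the smoothing rows can be set freely by the choice of $\xi_0,\dots,\xi_{k-1}$. Minimizing over them leaves $\frac12\|\mathbf A\xi_k-\mathbf b\|^2_{\Lambda^{-1}}$. Therefore
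\[
P_k^{-1}=\mathbf A^\top\Lambda^{-1}\mathbf A,\qquad\hat x_k=P_k\mathbf A^\top\Lambda^{-1}\mathbf b,
\]
whereas $\tilde x_k=\tilde P\mathbf A^\top\mathbf b$ with $\tilde P=(\mathbf A^\top\mathbf A)^{-1}$. From \eqref{eq:Lam} and \eqref{eq:small},
\[
\frac{P_k}{1+\delta/4}\preceq\tilde P\preceq\frac{P_k}{1-\delta/4},\qquad
\tilde P\preceq\bar P_k\preceq(1+m\theta)\tilde P,
\]
and \eqref{eq:cov} follows.

The residual $\mathbf r=\mathbf b-\mathbf A\hat x_k$ has zero mean and covariance $\Lambda-\mathbf AP_k\mathbf A^\top\preceq\Lambda$, and it satisfies $\mathbf A^\top\Lambda^{-1}\mathbf r=0$. Thus
\[
\tilde x_k-\hat x_k=\tilde P\mathbf A^\top(I-\Lambda^{-1})\mathbf r,
\]
whose second moment is at most $\frac{(\delta/4)^2}{1-\delta/4}\tilde P\preceq(\delta/3)^2P_k$.

Next, $\bar x_k-\tilde x_k=U\mathbf b$ with $U=[Z_k^{-1},0]-\tilde P\mathbf A^\top$, if the common rows are listed first. One checks that $U\mathbf A=0$ and $UU^\top=\bar P_k-\tilde P$. The second moment of $\bar x_k-\tilde x_k$ is therefore at most $\frac54m\theta\tilde P\preceq(\delta/16)P_k$.

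Finally, restore the rounding of $r$. By superposition and the argument for \eqref{eq:eta}, it changes $\eta$ at every moment by a vector of norm at most $2\theta$. Since $\tilde P\preceq\bar P_k\preceq2P_k$, it moves $\tilde x_k$ and $\bar x_k$ by at most $3\theta$ in the norm $\|\cdot\|_{P_k^{-1}}$. Apply Minkowski's inequality in each fixed direction. The claims follow from $\delta/3+3\theta\le2\delta/5$ and $2\delta/5+\sqrt\delta/4\le\sqrt\delta$.
\end{proof}

\subsection{Relation to existing DKF algorithms}\label{sec:rel}
Assume, as in \cite{RB19}, that messages are real numbers and that every node holds $(\hat x_{k-1},P_{k-1})$. In our terms, the common rows are exact and the buffers are empty. All operations at time $k$ are then orthogonal, so $\sum_if_i$ is the CKF cost up to a constant, and $\tilde x_k=\hat x_k$ for every $\delta$. In this case \eqref{eq:DKF} is the problem of \cite{RB19}, with the cost redistributed so that \eqref{eq:hess} holds.

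With zero thresholds and no rounding, every node would run the centralized filter of \cite{PS77}. If no row were ever released, local information would be predicted with a presumed common covariance, in the spirit of \cite{RNH12}. The thresholds keep this covariance close to the true one.

\section{A Solution to the Distributed Problem}\label{sec:solution}
We apply dual ascent to \eqref{eq:DKF}, using $\bar P_k^{-1}$ as a preconditioner. Starting from $\lambda_{i,0}=0$, node $i$ computes
\begin{subequations}\label{eq:DA}
\begin{align}
\xi_{i,l+1}&=\argmin_\xi\{f_i(\xi)+\lambda_{i,l}^\top\xi\},\\
\lambda_{i,l+1}&=\lambda_{i,l}+\frac\alpha N\bar P_k^{-1}\sum_ja_{ij}(\xi_{i,l+1}-\xi_{j,l+1}).
\end{align}
\end{subequations}

\begin{Lemma}\label{lem:DA}
Let $0<\alpha<2/\sigma_N$ and
\[
\rho=\max\Big\{|1-\alpha\sigma_N|,\ \Big|1-\frac{\alpha\sigma_2}{1+m\theta}\Big|\Big\}<1 .
\]
Then each $\xi_{i,l}$ converges to $\tilde x_k$ at rate $\rho$, and
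\[
\big(\mathbb E\|\xi_{i,l}-\tilde x_k\|^2_{P_k^{-1}}\big)^{1/2}\le3N\sqrt n\,\rho^{l-1}.
\]
\hfill$\diamond$
\end{Lemma}
\begin{proof}
Let $e_l$ stack the vectors $\xi_{i,l}-\tilde x_k$, and let $\Phi=\diag(\Phi_1,\dots,\Phi_N)$. Then
\[
e_{l+1}=(I-\alpha\mathcal K)e_l,\qquad\mathcal K=\Phi^{-1}(L\otimes\bar P_k^{-1}/N).
\]
The matrix $\mathcal K$ is self-adjoint for the inner product defined by $\Phi$. By \eqref{eq:hess}, its nonzero eigenvalues lie in $[\sigma_2/(1+m\theta),\sigma_N]$. Since $\sum_i\lambda_{i,l}=0$ for all $l$, we have $\sum_i\Phi_i(\xi_{i,l}-\tilde x_k)=0$. This says that $e_l$ is $\Phi$-orthogonal to the kernel of $\mathcal K$. Hence $\|e_l\|_\Phi\le\rho^{l-1}\|e_1\|_\Phi$.

As $\xi_{i,1}$ minimizes the nonnegative function $f_i$,
\[
\|e_1\|_\Phi^2\le2\sum_if_i(\tilde x_k)\le2\sum_if_i(x_k).
\]
The last expression is the squared noise of at most $2Nn$ stored rows. By \eqref{eq:Lam} and the rounding bound, its mean is at most $(\sqrt{2.5Nn}+2\theta)^2\le4Nn$. The proof is completed by $P_k^{-1}\preceq2\bar P_k^{-1}\preceq2N\Phi_i$.
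\end{proof}

The lemma also applies to $a_{ij}=1/N$ $(i\ne j)$ and $\alpha=1$, for which $\rho\le m\theta\le1/2$. One such iteration can be run on any $\mathcal G$. Each node rounds $Z_k\xi_{i,l}-z_k$ to multiples of $\gamma_k$, the rounded vectors are summed along the spanning tree, and the sum is sent back. The multipliers are updated with the rounded values. This takes $2(N-1)$ vector transmissions, and we call it the {\it tree version} of \eqref{eq:DA}.

We next count the rows which take the place of the covariance consensus.

\begin{Lemma}\label{lem:count}
The number of link transmissions of rows during the first $T$ samples is at most
\[
2200\,Nm^3m'^2\sum_{k=1}^Td_k(\delta)+9Nmn\lfloor T/\tau\rfloor .
\]
\hfill$\diamond$
\end{Lemma}
\begin{proof}
A block releases at most $n$ rows per sample, so the times divisible by $\tau$ contribute at most the second term. They leave all buffers empty. Below, sums over $k$ run over the other times.

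Let $\bar S_k=(Z_k^-)^{-\top}J_k(Z_k^-)^{-1}$. Let $q_k$ be the number of its eigenvalues above $\delta$, and let $\Psi_k$ project onto the span of the remaining eigenvectors. By \eqref{eq:split} and \eqref{eq:cov}, $\bar P_k^-\preceq2P_k^-$. The ordered eigenvalues of $\bar S_k$ are thus at most twice those of $P_k^-J_k$, and
\begin{equation}\label{eq:q}
\tr(\Psi_k\bar S_k)+\delta q_k\le2\delta\,d_k(\delta).
\end{equation}

Call $\|\Psi_kh\|^2$ the {\it weight} of a normalized row at time $k$. For a block $B$, let $\mathrm{in}_k$ and $\mathrm{out}_k$ be the total weights of the incoming rows and of the released rows before rounding. Let $\phi_k$ be the sum of $\|h\|^2$ over its buffer after sharing. By \eqref{eq:split} and \eqref{eq:small}, this sum does not increase under merging and prediction. Rotations preserve total weight, and the normalized buffer has squared spectral norm at most $\theta_B$. Hence
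\[
\phi_k+\mathrm{out}_k\le\phi_{k-1}+\mathrm{in}_k+q_k\theta_B .
\]
The released vectors $h$ are orthogonal and have $\|h\|^2>\theta_B$, so their number is at most $q_k+\mathrm{out}_k/\theta_B$.

Put $q=\sum_kq_k$ and $W_B=\sum_k\mathrm{in}_k+2q\theta_B$, and let $n_B$ be the total number of rows released by $B$ at these times. Summing over $k$ gives
\[
\sum_k\mathrm{out}_k\le W_B,\qquad\theta_Bn_B\le W_B .
\]
Rounding raises a weight $w$ to at most $(1+\frac1m)w+(m+1)n\gamma_k^2$, and $(m+1)n\gamma_k^2\le\theta_B/m$. Therefore $B$ passes a total weight of at most $(1+\frac2m)W_B$ to its parent.

The singletons together receive the weight $\sum_k\tr(\Psi_k\bar S_k)$, and all thresholds together add up to at most $m\theta$. Since $(1+\frac2m)^m\le e^2$, induction over the levels shows that, on each level,
\[
\sum_BW_B\le e^2\Big(\sum_k\tr(\Psi_k\bar S_k)+2m\theta q\Big)\le2e^2\delta\sum_kd_k(\delta),
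\]
where we used \eqref{eq:q} and $2m\theta\le\delta$. A row released by $B$ costs at most $9|B|=9N\theta_B/\theta$ transmissions. It remains to sum over the $m$ levels and to use $\delta/\theta=16m^2m'^2$ and $288e^2<2200$.
\end{proof}

The complete filter is given in Algorithm~\ref{alg}. The output of dual ascent is not fed back into the stored rows, so stopping it early has no effect on later samples.

\begin{algorithm}
\caption{Dual ascent DKF with postponed rows}\label{alg}
\begin{algorithmic}[1]
\State {\it //Local prediction}
\State Update the common rows by \eqref{eq:pred} and the buffers by \eqref{eq:buf}.
\State {\it //Distributed correction}
\State Perform sharing from the singletons upward, then merging.
\State Run $l^*$ iterations of \eqref{eq:DA} from $\lambda_{i,0}=0$.
\State Output $\hat x_{i,k}=\xi_{i,l^*}$ and $P_{i,k}=\bar P_k$.
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:main}
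For every system \eqref{eq:sys}, every connected $\mathcal G$ and every $\delta\in(0,1]$, the covariances output by Algorithm~\ref{alg} satisfy \eqref{eq:cov} at all times, and the following statements hold.

(a) For any $0<\alpha<2/\sigma_N$, the iterates converge at the rate $\rho$ of Lemma~\ref{lem:DA}. For all $i$ and $k$, the excess of $\hat x_{i,k}$ is at most $(2\delta/5+3N\sqrt n\rho^{l^*-1})^2$. With an exact prior and real-valued messages, the limit is $\hat x_k$.

(b) Use the tree version with $l^*=1+\lceil\log(6N\sqrt n/\delta)\rceil$ and $\tau=n$. Then the excess is at most $\delta^2$ for all $i$ and $k$. For every $T$, the first $T$ samples take
\[
O\Big(N\log^3\!N\,\log^2(2n)\sum_{k=1}^Td_k(\delta)+NT\log\frac{nN}\delta\Big)
\]
link transmissions of vectors with at most $n+1$ entries.

(c) Suppose that the sensor models are public. Take $\tau=T+1$, omit dual ascent and output $\bar x_k$. Then the excess is at most $\delta$, and the first $T$ samples take
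\[
O\Big(N\log^3\!N\,\log^2(2T)\sum_{k=1}^Td_k(\delta)\Big)
\]
link transmissions of scalars.

In (b) and (c), each transmitted number takes $O(\log(nNT(1+\bar s)/\delta))$ bits in expectation, where $\bar s=\max_{j,k\le T}s_{j,k}$. \hfill$\diamond$
\end{Theorem}
\begin{proof}
Part (a) follows from Lemmas~\ref{lem:acc} and \ref{lem:DA} and Section~\ref{sec:rel}.

In the tree version, rounding adds to $e_{l+1}$ a vector in the range of $\mathcal K$ whose $\Phi$-norm is at most $\gamma_k\sqrt n$. Since $\rho\le1/2$, it changes each output by at most $2\gamma_k\sqrt{2Nn}\le\theta$ in the norm $\|\cdot\|_{P_k^{-1}}$. The excess is therefore at most $(2\delta/5+\delta/2+\theta)^2\le\delta^2$. The count in (b) is that of Lemma~\ref{lem:count} plus $2(N-1)l^*T$.

In (c), every node can compute all coefficients and the number of rows in each message, because these do not depend on the measured values. Only the scalar $r$ of each row is sent. Lemmas~\ref{lem:acc} and \ref{lem:count} give the claim.

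It remains to bound the word length. Before sharing, the stack of all normalized buffer and measurement rows has squared spectral norm at most $m\theta+2\bar s$. Sharing rotates this stack and perturbs it by at most $\theta$, so every row has $\|h\|\le1+\sqrt{2\bar s}$. The value $r$ is the noise of the row minus $h^\top$ times the noise of the common rows. By \eqref{eq:eta} and the rounding bound, its root mean square is at most $3(1+\|h\|)$. The vectors sent in the tree version have second moments polynomial in $n$ and $N$, by the proof of Lemma~\ref{lem:DA} and $\|Z_k\tilde x_k-z_k\|^2\le2\sum_if_i(\tilde x_k)$.

Every transmitted number is an integer multiple of $\gamma_k$, and an integer $j$ has a prefix-free code of length $O(\log(2+|j|))$ \cite{Elias75}. Jensen's inequality gives the stated word length. In (b), marking the ends of the lists of rows adds one bit per transmitted row and $O(Nm)$ bits per sample, which is within the bound.
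\end{proof}

Part (c) covers the time-invariant setting of \cite{RB19} once the sensor models have been broadcast. The counts are totals over the network, and a single link may carry more than the average. Sharing takes $O(D\log N)$ rounds per sample and uses a spanning tree fixed in advance.

\section{An Example and Lower Bounds}\label{sec:lower}
\begin{example}
Consider a slowly drifting field with $F_k=I$, $Q_k=n^{-2}I$ and $P_0=n^{-1}I$, observed by any sensors with $\frac12I\preceq J_k\preceq I$. By induction, $P_k\preceq\frac2nI$ and $P_k^-\preceq\frac3nI$, so $d_k(\delta)\le3/\delta$. Here $J_k$ has full rank and may be dense and different at each sample. Matrix consensus sends $n(n+1)/2$ numbers per link and iteration. Up to logarithmic factors, Theorem~\ref{thm:main} attains excess $\varepsilon$ with $n/\sqrt\varepsilon$ bits per node and sample, and with $1/\varepsilon$ bits if the sensor models are public. \hfill$\square$
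\end{example}

For the lower bounds we allow any causal algorithm, possibly nonlinear and randomized, in which finitely many binary words are sent over links in a fixed order during each sample. Each word belongs to a prefix-free set determined by public data, shared randomness and the earlier words on its link. Thus timing carries no information, and the entropy of what a node receives is at most the expected number of bits it receives. The filters in Theorem~\ref{thm:main}(b),(c) belong to this class.

\begin{Theorem}\label{thm:lower}
The following statements hold on every connected $\mathcal G$.

(a) Take any system \eqref{eq:sys} with $|\det F_k|\ge1$ and public sensor models, and let $\delta\in(0,1]$. A node without a sensor whose excess is at most $\delta$ at times $1,\dots,T$ receives in expectation at least
\[
\frac17\sum_{k=1}^Td_k(\delta)-\frac14\log\frac{\det P_T}{\det P_0}-\frac n2\quad\text{bits}.
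\]

(b) Let $0<\delta<1/16$, and let $1\le d\le n/2$ be an integer. There is a system with a family of private sensor sequences, all having $d_k(\delta)=d$ and $\mathcal I_k\le8\delta d$, with the following property. Any algorithm in which every node reports a covariance satisfying \eqref{eq:cov} sends at least $(N-1)Tdn/2$ bits in expectation on some member of the family.

(c) Let $T\ge n\ge2$ and $\delta\le10^{-4}(nT)^{-8}$, and fix a cut of $\mathcal G$. There is a system with a family of private sensor sequences, all having $\mathcal I_k\le1$, with the following property. Any algorithm with excess at most $\delta^2$ sends $\Omega(n^2T)-O(\log(nT))$ bits across the cut in expectation on some member, even if it reports no covariance. \hfill$\diamond$
\end{Theorem}
\begin{proof}
(a) We adapt the entropy recursion used in rate-constrained control \cite{TSM04, KH19}. Let $\mathcal V_k$ consist of the randomness of the algorithm and the words received by the node up to time $k$. Let $\Xi_k$ be $\hat x_k$ plus an independent $\mathsf N(0,\delta P_k)$ vector. With $\mathsf h$ denoting differential entropy, put
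\[
\chi_k=\mathsf h(\Xi_k|\mathcal V_k)-\tfrac12\log\det(2\pi e\cdot2\delta P_k).
\]
The node estimates $\Xi_k$ with an error whose second moment is at most $2\delta P_k$. Hence $-n/2\le\chi_k\le0$.

The increment $\hat x_k-F_k\hat x_{k-1}$ is Gaussian with covariance $P_k^--P_k$ and is independent of the past. Given $\mathcal V_{k-1}$, the vector $\Xi_k$ therefore has the law of $F_k\Xi_{k-1}+\zeta$, where $\zeta\sim\mathsf N(0,\Sigma)$ is independent and $\Sigma=(1-\delta)(P_k^--P_k)+\delta Q_k$. By the chain rule,
\begin{align*}
\mathsf h(\Xi_k|\mathcal V_{k-1})={}&\mathsf h(\Xi_{k-1}|\mathcal V_{k-1})+\mathsf h(\zeta)\\
&-\mathsf h(\Xi_{k-1}|F_k\Xi_{k-1}+\zeta,\mathcal V_{k-1}).
\end{align*}
We bound the last entropy through the linear estimator designed for the prior covariance $2\delta P_{k-1}$. Its error has second moment at most $((2\delta P_{k-1})^{-1}+F_k^\top\Sigma^{-1}F_k)^{-1}$. The expected number of bits received at time $k$ is at least $\mathsf h(\Xi_k|\mathcal V_{k-1})-\mathsf h(\Xi_k|\mathcal V_k)$, and hence at least
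\[
\chi_{k-1}-\chi_k+\frac12\log\frac{\det(2\delta U_k+P_k^--P_k)}{\det(2\delta P_k)},
\]
where $U_k=\frac12(P_k+F_kP_{k-1}F_k^\top)$.

We have $U_k\preceq P_k^-$. Concavity of $\log\det$ and $|\det F_k|\ge1$ give $\det U_k\ge(\det P_k\det P_{k-1})^{1/2}$. The ratio of determinants is thus at least
\[
\Big(\frac{\det P_{k-1}}{\det P_k}\Big)^{1/2}\prod_j\Big(1+\frac{s_{j,k}}{2\delta(1+s_{j,k})}\Big).
\]
The $j$th factor is at least $1+\frac14\min\{1,s_{j,k}/\delta\}$, and $\frac12\log(1+t/4)\ge t/7$ on $[0,1]$. Summing over $k$ proves (a).

(b) Take $F_k=0$ and $Q_k=I$. By comparing volumes, the unit ball of the spectral norm in $\mathbb R^{d\times(n-d)}$ contains $2^{d(n-d)}$ matrices at mutual distance at least $1/2$. Draw $V_k$ independently and uniformly from them. Let only node 1 have a sensor, with $H_{1,k}=\sqrt{8\delta}\,[I_d,V_k]$. The $d$ nonzero $s_{j,k}$ lie in $[8\delta,16\delta]$, which gives the claims on $d_k(\delta)$ and $\mathcal I_k$.

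Since $\|P_k^{-1}\|<2$, the inverse of a reported covariance is at distance less than $2\delta$ from $P_k^{-1}=I+J_k$. Distinct choices of $V_k$ give matrices $J_k$ at distance at least $4\delta$. Each of the other $N-1$ nodes therefore learns $V_1,\dots,V_T$, whose entropy is $Td(n-d)\ge Tdn/2$.

(c) We reduce from set disjointness. Two parties with shared randomness need $\Omega(M)$ bits to decide, with error probability at most $1/3$, whether two subsets of an $M$-element set intersect \cite{KS92}. By truncation, the same order holds for the expected cost when the error probability is at most $1/10$.

Put $p=\lfloor n/2\rfloor$, $K=nT$ and $\mu=K^{-3}$. Encode the two sets by matrices $A_t,B_t\in\{0,1\}^{p\times p}$, $1\le t\le T-p$, so that $M=(T-p)p^2=\Omega(n^2T)$. Take $P_0=I$, $F_k=\diag(I_p,0)$ and $Q_k=\diag(\beta I_p,I)$, with $0<\beta\le1/T$ chosen below. Let $u_t$ be the first $p$ coordinates of $x_t$, and let $u_t'$ be the next $p$.

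For $t\le T-p$, two nodes on opposite sides of the cut observe
\[
\mu A_tu_t+u_t'/\sqrt{2p}\quad\text{and}\quad\mu B_tu_t+u_t'/\sqrt{2p}
\]
in unit noise. At time $T-p+j$, $1\le j\le p$, the first node observes the $j$th state coordinate in unit noise. There are no other sensors, and $\mathcal I_k\le\frac12\tr(P_k^-J_k)\le1$. The parties draw the state and the noises from shared randomness, and each simulates one side of the cut.

In the limit $\beta=0$, the information matrix of $u$ at time $T-p$ is $I+\mu^2\Gamma$, where
\[
\Gamma=\sum_t\Big(A_t^\top A_t+B_t^\top B_t-\frac{(A_t+B_t)^\top(A_t+B_t)}{2p+2}\Big)
\]
and $0\preceq\Gamma\preceq\frac14K^2I$. The trace of $\Gamma$ is a known function of the two set sizes minus $1/(p+1)$ times the size of the intersection. The second party sends its set size with $O(\log K)$ bits. Since $2p(p+1)\le n^2$, it suffices for the first party to find every $\Gamma_{jj}$ with error below $n^{-2}$.

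Let $\kappa_j$ be the $j$th entry of the Kalman gain at time $T-p+j$. For $\beta=0$, it is the $(j,j)$ entry of $(\diag(2I_j,I_{p-j})+\mu^2\Gamma)^{-1}$. The resolvent identity gives $|\kappa_j-\frac12+\frac14\mu^2\Gamma_{jj}|\le\mu^4\|\Gamma\|^2$. There are finitely many inputs, so by continuity we can fix $\beta>0$ such that, for all of them,
\[
|\Gamma_{jj}-\mu^{-2}(2-4\kappa_j)|\le\tfrac12K^{-2}.
\]

Now $\kappa_j\in[0,1]$ is the change in the $j$th coordinate of the CKF estimate divided by the innovation, which is Gaussian with variance at least one. The first party computes this ratio from its own estimates. The $2p$ coordinates it uses differ from those of CKF by errors with second moment at most $2\delta^2$. With probability at least $9/10$, all these errors are at most $7\delta\sqrt n$ and all $p$ innovations have modulus at least $1/(8n)$. Each $\kappa_j$ is then found within $224\delta n^{3/2}$. Each $\Gamma_{jj}$ is found within $\frac12K^{-2}+896\delta n^{3/2}K^6<n^{-2}$, as required.
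\end{proof}

Part (b) shows that Theorem~\ref{thm:main}(b) is optimal in the worst case, up to logarithmic factors, on every graph and jointly in $N$, $n$, the information gain and $\delta$. It applies to filters that output a covariance, as the filter of \cite{RB19} does. Part (a) matches Theorem~\ref{thm:main}(c), up to logarithmic factors and a term independent of $T$, for each system with $|\det F_k|\ge1$ and bounded $P_k$ in which a constant fraction of the nodes has no sensor. Part (c), with $T=n$, shows that the cost must grow as a power of $1/\delta$ even when only the estimate is wanted.

\section{Conclusions and Future Work}
We have shown that a dual ascent DKF can work without an exact common prior and without matrix consensus. Weak measurement rows are kept in buffers and predicted with a common gain until they become significant. This makes the local Hessians nearly equal, keeps every node close to CKF at all times, and brings the traffic within logarithmic factors of the lower bounds.

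Three questions remain open. We have not determined the best power of $1/\delta$ when the sensors are private and no covariance is reported. The constants and logarithmic factors have not been optimized, and the guaranteed savings appear only for large $n$. Finally, sharing relies on a fixed spanning tree, so switching networks would need a different mechanism.

\end{document}
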